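\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vf}{\bm{f}}
\newcommand{\vb}{\bm{\beta}}
\newcommand{\vd}{\bm{d}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vz}{\bm{z}}
\newcommand{\past}{x_{t-a}^{t-1}}

\begin{document}

\title{A Direct Approach to Universal Prediction:
Lower Bounds Without Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the regret of sequential prediction under the squared error
loss against a parametric class. Vanli and Kozat showed, through a
reduction to Bayesian estimation, that every algorithm has nonnegative
regret on some sequence. We prove this in two lines by letting a member
of the class generate the sequence. A second short argument covers
bounded sequences under the hypothesis of their proof, and an example
shows that some hypothesis is needed there. We then obtain all of their
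logarithmic lower bounds from one deterministic construction, with no
prior, no estimation inequality and no backward induction. For $m$
linearly independent polynomial features and $n$ samples bounded by $A$,
the construction gives $(1-o(1))mA^2\ln n$, which also strengthens their
bounds for polynomial classes. The least squares identity used in the
construction yields their upper bound after one application of
convexity.
\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the prediction of an individual real sequence
$x_1^n=(x[1],\dots,x[n])$. A sequential algorithm outputs a number
$\hat x[t]$ that depends only on $x_1^{t-1}$ and, possibly, on $n$. It is
compared with a class of predictors $f(\vw,\past)$, $\vw\in\R^m$, each of
which reads the last $a$ samples. Its regret on $x_1^n$ is
\begin{equation}\label{eq:regret}
\sum_{t=1}^n (x[t]-\hat x[t])^2
-\inf_{\vw\in\R^m}\sum_{t=1}^n\big(x[t]-f(\vw,\past)\big)^2 .
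\end{equation}
We call a sequence bounded if $|x[t]|\le A$ for all $t$, where $A>0$ is
given.\footnote{The samples $x[t]$ with $t\le0$ are fixed in $[-A,A]$
beforehand. Vectors are columns, $\|\cdot\|$ is the Euclidean norm, and
$\succeq$ is the positive semidefinite order. Predictors are assumed
measurable where probabilities occur. Asymptotic statements refer to
$n\to\infty$ with the class and $A$ fixed.}

The main theorem of Vanli and Kozat \cite[Theorem~1]{VK} states that no
algorithm makes \eqref{eq:regret} negative on all sequences. Their proof
draws the sequence from a mixture of distributions and compares two
minimum mean squared error estimators. With beta priors and calculations
taken from earlier papers, they go on to lower bounds of order $\ln n$
for polynomial classes and $m\ln n$ for linear classes. They also give a
logarithmic upper bound \cite[Theorem~2]{VK}.

Earlier lower bounds follow two main routes. The first randomizes the
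data. Vovk \cite{Vovk} computes a Bayes risk for online regression, and
Singer, Kozat and Feder \cite{SKF} give the rate $mA^2\ln n$ for one-step
linear prediction. Gaillard \emph{et al.} \cite{GGHS} replace the Bayes
calculation by the van Trees inequality, which is also used in \cite{Agg}
for the logarithmic loss with lagged exogenous inputs. Minimax duality
provides a general basis for this route \cite{AABR}. The second route
solves the game backward from the horizon, as Takimoto and Warmuth
\cite{TW} do for constant predictors and Bartlett \emph{et al.}
\cite{BKMTW} do for fixed designs. In \cite{Vovk,GGHS,BKMTW} the features
can be chosen separately from the outcomes. That freedom is absent in
\eqref{eq:regret}, where past outcomes determine the features.

Our contribution is to construct the hard sequences directly. For the
main theorem, it is enough to feed a predictor its own outputs. This
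observation is elementary and may well be folklore. For the logarithmic
bounds, we choose each sample so that the algorithm does no better than
ridge regression, and we stop updating the ridge weights once they leave
a small ball. The regret is then at least a sum of two nonnegative terms,
one of which must be large. Choosing an extreme outcome in response to
the prediction is familiar from minimax analyses such as
\cite{TW,BKMTW}, and the ridge identity that we use is known
\cite{AW,ZV,ZK}. To our knowledge, the stopping argument and the choice
of amplitudes that treats all polynomial classes at once are new. Our
proof of the upper bound only condenses the known algebraic ones
\cite{AW,Forster}. No proof below depends on a cited result.

Section~\ref{sec:lower} proves the main theorem and the logarithmic lower
bounds. Section~\ref{sec:upper} treats the upper bound,
Section~\ref{sec:rand} treats randomized algorithms, and
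Section~\ref{sec:conc} concludes. Theorems~1 and~2 keep the numbers that
they have in \cite{VK}.

\section{Lower Bounds}\label{sec:lower}
We begin with the main theorem, stating the role of boundedness
explicitly.

\medskip
{\bf Theorem 1:} {\em For every parametric class, every sequential
algorithm and every $n$, there is a sequence on which the regret
\eqref{eq:regret} is nonnegative. The sequence can be taken bounded if,
for some $\vw$, either

(i) $f(\vw,\cdot)$ maps $[-A,A]^a$ into $[-A,A]$, or

(ii) some distribution on $[-A,A]^n$ satisfies
$E\big[x[t]\,\big|\,x_1^{t-1}\big]=f(\vw,\past)$ almost surely for all
$t\le n$.}
\medskip

Condition (i) holds for every class that contains the zero predictor, and
for every class whose outputs are clipped to $[-A,A]$. Condition (ii) is
the hypothesis introduced during the proof in \cite{VK}. It is imposed
there on a parametric family of distributions, and here on just one.

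\medskip
{\em Proof of Theorem 1:} Fix $\vw$ and define $x[t]=f(\vw,\past)$
recursively. The infimum in \eqref{eq:regret} is zero, so the regret is a
sum of squares. Under (i), this sequence is bounded by induction.

Under (ii), put $q[t]=f(\vw,\past)$. A number lying between the
prediction and the outcome is at least as close to the outcome as the
prediction is:
\begin{multline}\label{eq:between}
(x[t]-q[t])(q[t]-\hat x[t])\ge0\\
\Longrightarrow\quad (x[t]-\hat x[t])^2\ge(x[t]-q[t])^2 .
\end{multline}
Given the past, the product in \eqref{eq:between} has mean zero, so it is
nonnegative with positive conditional probability. By induction on $t$,
all $n$ products are nonnegative with positive probability. On any such
sequence, $\vw$ does at least as well as the algorithm at every step.
\hfill$\square$
\medskip

The bounded statement is false without some hypothesis. If $f\equiv2A$
and $\hat x[t]=A$, each bounded sample contributes
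$A(2x[t]-3A)\le-A^2$ to the regret. The last step of the proof in
\cite{VK} rescales a bounded predictor into $[-A,A]$, and it requires the
rescaled predictor to belong to the class. Whenever it does, (i) holds.

We now turn to separable classes $\vb^T\vf_t$, where
$\vf_t=\vf(\past)\in\R^m$ and $\vb\in\R^m$. For $\delta>0$, let $\vb_t$
minimize
\[
J_t(\vb)=\delta\|\vb\|^2+\sum_{s=1}^t(x[s]-\vb^T\vf_s)^2,
\]
so that $\vb_0=\bm 0$, and define
\begin{gather*}
S_t=\delta I+\sum_{s=1}^t\vf_s\vf_s^T,\qquad
h_t=\vf_t^TS_t^{-1}\vf_t,\\
e_t=x[t]-\vb_{t-1}^T\vf_t .
\end{gather*}
Expanding around the minimizer of $J_{t-1}$ gives
\[
J_t(\vb_{t-1}+\vd)=J_{t-1}(\vb_{t-1})+e_t^2-2e_t\vd^T\vf_t+\vd^TS_t\vd .
\]
Minimizing over $\vd$, and then summing over $t$, we obtain the recursive
least squares update and the ridge identity of \cite{AW,ZV,ZK}:
\begin{align}
\vb_t&=\vb_{t-1}+e_tS_t^{-1}\vf_t,\label{eq:update}\\
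J_t(\vb_t)&=\sum_{s=1}^t(1-h_s)e_s^2.\label{eq:ridge}
\end{align}
Also, $\det S_{t-1}/\det S_t=\det(I-S_t^{-1}\vf_t\vf_t^T)=1-h_t$. Hence
$0\le h_t<1$ and $\ln\det(S_n/\delta)=-\sum_t\ln(1-h_t)$, which gives
\begin{equation}\label{eq:det}
\sum_{t=1}^nh_t\le\ln\det(S_n/\delta)\le\sum_{t=1}^n\frac{h_t}{1-h_t}.
\end{equation}

\medskip
{\bf Proposition 1:} {\em Let the entries of $\vf$ be $m$ linearly
independent polynomials or rational functions, the latter being assigned
arbitrary finite values where a denominator vanishes. For every
$\eta\in(0,1)$ there is an $n_0$ such that, for every $n\ge n_0$ and every
sequential algorithm, some bounded sequence and some $\vb$ with
$\|\vb\|\le\eta$ satisfy
\begin{multline*}
\sum_{t=1}^n(x[t]-\hat x[t])^2-\sum_{t=1}^n(x[t]-\vb^T\vf_t)^2\\
\ge(1-\eta)\,mA^2\ln n .
\end{multline*}}

The sequence will have the form $x[t]=\pm\alpha_t$. The amplitudes are
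fixed in advance to keep the features nondegenerate, and the signs are
chosen to enforce \eqref{eq:between}.

\medskip
{\em Proof of Proposition 1:} Fix $0<\epsilon<A/3$.

{\em Amplitudes.} By linear independence, the values of $\vf$ at points
where no denominator vanishes span $\R^m$. Thus
$\det[\vf(\vz_1),\dots,\vf(\vz_m)]$ is a nonzero rational function of $ma$
variables. Finitely many nonzero polynomials have a common nonvanishing
point in every open box. We can therefore choose
$(\alpha_1,\dots,\alpha_{ma})\in(A-\epsilon,A)^{ma}$ so that this
determinant and the denominators of its entries are nonzero at all points
$(\pm\alpha_1,\dots,\pm\alpha_{ma})$. Extend $\alpha_t$ with period $ma$.

Whatever the signs, each period splits into $m$ windows of length $a$
whose feature vectors form a basis. Only finitely many feature vectors
can occur. After dividing $\vf$ by a constant at least one, we may
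therefore assume $\|\vf_t\|\le1$; undoing this scaling only shortens
$\vb$. By the same finiteness, each complete period adds at least a fixed
positive multiple of $I$ to $\sum_t\vf_t\vf_t^T$. Hence
\begin{equation}\label{eq:gram}
S_n\succeq cnI\qquad(n>ma),
\end{equation}
with $c>0$ independent of $n$, $\delta$ and the signs.

{\em Signs.} Take $\delta=(\ln n)^2$, with $n>ma$ so large that
$(A+\epsilon)/\delta\le\epsilon$. Let $\tau$ be the first $t<n$ with
$\|\vb_t\|>\epsilon$, or $\tau=n$ if there is none. The number
$q[t]=\vb_{\min(t-1,\tau)}^T\vf_t$ depends only on the past, so we may
define
\[
x[t]=\begin{cases}
\alpha_t,&\hat x[t]\le q[t],\\
-\alpha_t,&\hat x[t]>q[t].
\end{cases}
\]
For $t\le\tau$ we have $\|\vb_{t-1}\|\le\epsilon$, and hence
$A-2\epsilon\le|e_t|\le A+\epsilon$. By \eqref{eq:update},
$\|\vb_\tau\|\le\epsilon+(A+\epsilon)/\delta\le2\epsilon$. Therefore
$|q[t]|\le2\epsilon<\alpha_t$ for all $t$, and \eqref{eq:between} applies
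at every step.

{\em Regret.} After time $\tau$, $q[t]$ equals $\vb_\tau^T\vf_t$. By
\eqref{eq:between} and \eqref{eq:ridge}, the regret against $\vb_\tau$ is
thus at least
\begin{equation}\label{eq:key}
\sum_{t=1}^\tau e_t^2-J_\tau(\vb_\tau)+\delta\|\vb_\tau\|^2
=\delta\|\vb_\tau\|^2+\sum_{t=1}^\tau h_te_t^2 .
\end{equation}
If $\tau<n$, the first term on the right exceeds $\epsilon^2(\ln n)^2$,
which is at least $mA^2\ln n$ for large $n$. If $\tau=n$, then
$h_t\le1/\delta$, \eqref{eq:det} and \eqref{eq:gram} show that the second
term is at least
\[
(A-2\epsilon)^2\,(1-1/\delta)\,m\ln(cn/\delta).
\]
This equals $(1-o(1))\,m(A-2\epsilon)^2\ln n$ and does not depend on the
algorithm. It remains to take $\epsilon$ so small that $2\epsilon\le\eta$
and $(A-2\epsilon)^2>(1-\eta)A^2$. \hfill$\square$
\medskip

The three classes studied in \cite{VK} now need no further calculation.

\subsection{$m$th-order Univariate Polynomial Prediction}
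The powers $x[t-1],\dots,x^m[t-1]$ are linearly independent. The
worst-case regret is therefore at least $(1-o(1))mA^2\ln n$. The bound in
\cite{VK} uses only the first power and has no factor $m$.

\subsection{Multivariate Polynomial Prediction}
If the features span a space of dimension $d\ge1$, we apply Proposition~1
to $d$ independent ones and obtain $(1-o(1))dA^2\ln n$. This covers
Volterra filters, as well as the rational feature
$x[t-1]x^2[t-2]/x[t-3]$ given as an example in \cite{VK}.

\subsection{$k$-ahead $m$th-order Linear Prediction}
Take $a=k+m-1$. The features $x[t-k],\dots,x[t-k-m+1]$ are distinct
coordinates of the window, so the bound is $(1-o(1))mA^2\ln n$. It holds
for all algorithms that see $x_1^{t-1}$, and in particular for those that
see only $x_1^{t-k}$.

\section{Regret Minimization}\label{sec:upper}
The same identity gives the upper bound, for an arbitrary feature map
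$\vf$. Put $\vr_t=\sum_{s=1}^tx[s]\vf_s$, so that $S_t\vb_t=\vr_t$. The
predictor of Vovk \cite{Vovk} and of Azoury and Warmuth \cite{AW} is
\begin{equation}\label{eq:vaw}
\tilde x[t]=\vf_t^TS_t^{-1}\vr_{t-1}=(1-h_t)\,\vb_{t-1}^T\vf_t ,
\end{equation}
where we used $\vr_{t-1}=(S_t-\vf_t\vf_t^T)\vb_{t-1}$. It is sequential
because $\vf_t$ depends only on the past.

\medskip
{\bf Theorem 2:} {\em For every $\delta>0$, every $n$ and every bounded
sequence,
\[
\sum_{t=1}^n(x[t]-\tilde x[t])^2
\le\min_{\vb\in\R^m}J_n(\vb)+A^2\ln\det(S_n/\delta).
\]}

The factor $1-h_t$ in \eqref{eq:vaw} plays the role of the factor
$\gamma^2$ in the proof in \cite{VK}. It is missing from the definition
displayed before the theorem there, but it is needed. For example, take
$A=\delta=1$, the single feature $x[t-1]$, $x[0]=0$ and
$x_1^3=(1,1,-1)$. Without the factor the loss is $17/4$, while the bound
is $3+\ln3<17/4$.

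\medskip
{\em Proof of Theorem 2:} By \eqref{eq:vaw},
$x[t]-\tilde x[t]=(1-h_t)e_t+h_tx[t]$. Convexity of the square gives
\[
(x[t]-\tilde x[t])^2\le(1-h_t)e_t^2+h_tA^2 .
\]
Sum over $t$ and apply \eqref{eq:ridge} and \eqref{eq:det}.
\hfill$\square$
\medskip

If every feature is bounded by $F$ in absolute value, the
arithmetic-geometric mean inequality for the eigenvalues of $S_n$ gives
\[
\ln\det(S_n/\delta)\le m\ln(1+nF^2/\delta).
\]
We may take $F=\max(A,A^m)$ for univariate polynomials and $F=A$ for
linear predictors. For multivariate polynomials, a finite $F$ exists by
compactness. Together with Proposition~1, this shows that for $m$
linearly independent polynomial features the minimax regret against any
fixed ball $\|\vb\|\le U$, $U>0$, is
\[
(1+o(1))\,mA^2\ln n .
\]
The ball is used to control the penalty $\delta\|\vb\|^2$, which is also
present in \cite{VK}. As in \cite{VK}, the weights at time $t$ are trained
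on all of $x_1^{t-1}$. For $k$-ahead features with $k>1$, this matching
statement therefore refers to algorithms with that information.

\section{Randomized Output Predictions}\label{sec:rand}
Here the argument of \cite{VK} needs no change. On a fixed sequence, a
randomized output $Y_t$ with finite second moment satisfies
\[
E\big[(x[t]-Y_t)^2\big]=(x[t]-E[Y_t])^2+\operatorname{Var}(Y_t),
\]
and otherwise its expected loss is infinite. The mean $E[Y_t]$ is a
deterministic sequential predictor. Applying Theorem~1 and Proposition~1
to it gives the same lower bounds on the expected regret, on sequences
that do not depend on the random seed.

\section{Concluding Remarks}\label{sec:conc}
The general lower bound of \cite{VK} does not require a reduction to
parameter estimation, since a member of the class can generate a sequence
on which it makes no error. The logarithmic bounds do not require one
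either. The rule \eqref{eq:between} reduces every algorithm to one
stopped ridge predictor, whose regret is given exactly by
\eqref{eq:key}. This handles the univariate, multivariate and $k$-ahead
classes together, with the same leading constant as the upper bound.

\end{document}
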